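# Sharp Thresholds for Invariance to Node Identifiers in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node identifiers (IDs) make message-passing Graph Neural Networks (GNNs) more expressive, but the gain disappears if every layer is exactly invariant to the IDs. In this work, we ask how close to invariant the layers can be. We measure a layer by its invariance ratio, the probability that a node receives its most likely embedding. For graphs of maximum degree $\Delta$, we find two sharp thresholds. Above ratio $(\Delta+1)/(\Delta+2)$, IDs add no expressive power. Below ratio $2/(\Delta+1)$, every local function is computable with an invariant output, while above it no depth or width suffices to detect triangles. We then show that the second threshold is governed by shared neighbors. On $\Delta$-regular graphs in which any two nodes share at most $\lambda$ neighbors, it equals $(\Delta-\lambda)/(\Delta+1)$ for $12\ln\Delta\le\lambda\le\Delta-2$, and it is $1-\Theta(\log\Delta/\Delta)$ for smaller $\lambda$.

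## 1 Introduction

Message-passing GNNs are at most as powerful as the 1-Weisfeiler-Leman (1-WL) test [Morris et al., 2019; Xu et al., 2019]. Random node IDs remove this limitation [Sato et al., 2021; Abboud et al., 2021], but they allow a prediction to change when the IDs are resampled.

Bechler-Speicher et al. [2025] measure this effect by the *invariance ratio*, the probability of the most likely prediction. They also study where invariance can be imposed. They prove that a GNN whose layers are all invariant is no stronger than a GNN without IDs, and that a GNN with only its last layer invariant can detect triangles. Their regularizer, ICON, therefore acts on the last layer alone.

Their measure of invariance is graded, yet their theorems treat a layer as either exactly invariant or unconstrained. Applying the measure to hidden layers raises a question: *how high can the invariance ratio of all layers be before expressive power is lost?*

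One might expect that any ratio below one suffices, since a deep network could consult the IDs of a few nodes at a time. One might instead expect that an always-correct network needs every node to remember its ID, which gives ratio zero. We show that both expectations are wrong, and we locate the transitions exactly.

**Main Contributions:** For graphs of maximum degree $\Delta\ge3$:

1. We prove that the collapse to 1-WL occurs at every ratio above $(\Delta+1)/(\Delta+2)$, and that this constant is optimal.
2. We prove that the threshold for universality is exactly $2/(\Delta+1)$. The isInTriangle task of Bechler-Speicher et al. attains it, so no local task demands more dependence on IDs. With two layers, the best ratio for this task is exactly $1/(\Delta+1)$.
3. We determine how the threshold depends on the number of neighbors that two nodes can share. We also show that 4-cycles, unlike triangles, can be detected on all regular graphs at a ratio tending to one.
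4. We give a general transformation showing that, up to ratio $1/2$, only the first layer is a constraint.

## 2 Related work

### 2.1 Node identifiers in GNNs

Universality with IDs was established by Loukas [2020] and Abboud et al. [2021], and approximation rates were given by Gonon et al. [2026]. Nerem et al. [2026] show the limits of finitely many random colors. Arvind et al. [2016] and Pellizzoni et al. [2024] study how to individualize few nodes. These works concern the randomness or labels supplied as input. In our setting every node receives a full ID, and the constraint is on the distribution of the embeddings in every layer.

### 2.2 Invariance to identifiers

The closest results are Theorems 4.3 and 4.4 of Bechler-Speicher et al. [2025], described above, and the work of Soeteman et al. [2026] on GNNs with an invariant output. The latter show that sum aggregation with arbitrary update functions expresses all local node queries. They also show that continuous networks whose output has a strict, invariant sign gain nothing from IDs. Their universality theorem places no condition on hidden layers. For bounded degree, we determine the strongest ratio condition under which universality survives, and the weakest one that forces collapse.

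### 2.3 Combinatorial and distributed tools

Our constructions use the random-ordering bounds for induced forests [Alon et al., 1987] and for contagious sets [Ackerman et al., 2010]. They also use two familiar ideas: naming a feedback vertex set reduces isomorphism to forests [Kratsch and Schweitzer, 2010], and a random set can locate nodes through their neighborhoods [Foucaud and Perarnau, 2012].

Our main obstruction turns triangles into hexagons by the box argument of Erdős [1964], following an idea from distributed lower bounds [Abboud et al., 2020; Fischer et al., 2018]. We borrow the words *awake* and *asleep* from the sleeping model [Chatterjee et al., 2020]. There a sleeping node keeps its memory, whereas here it loses its ID.

## 3 Nearly invariant GNNs collapse

In this section, we define the hidden-layer invariance ratio and find the point at which IDs become useless. Full proofs of all results appear in Appendix A.

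**Preliminaries** Fix $\Delta\ge3$. Let $\mathcal G_\Delta$ be the class of finite simple graphs of maximum degree at most $\Delta$, with node features $x_v\in\mathbb N$. Let $\mathcal R_\Delta$ consist of its $\Delta$-regular members. Let $\mathcal R_{\Delta,\lambda}\subseteq\mathcal R_\Delta$ consist of those in which any two distinct nodes have at most $\lambda$ common neighbors. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$.

The IDs $I_v$ are independent and uniform on $[0,1]$. A *GNN-R* with $L$ layers computes

$$h_v^{(0)}=(x_v,I_v),\qquad h_v^{(\ell)}=\phi_\ell\Big(h_v^{(\ell-1)},\{\!\{h_u^{(\ell-1)}:u\in N(v)\}\!\}\Big),$$

and outputs $h_v^{(L)}$. Embeddings are real vectors of any dimension, and the $\phi_\ell$ are Borel maps. As in Bechler-Speicher et al., IDs enter only at the input. Section 5 transfers the results to ReLU networks with sum aggregation.

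A node function $f(G,v)$ is *local* if, for some $r$, it depends only on the isomorphism type of the rooted radius-$r$ ball around $v$, including features. A GNN-R *computes* $f$ on a class $\mathcal C\subseteq\mathcal G_\Delta$ if $h_v^{(L)}=f(G,v)$ with probability one for all $G\in\mathcal C$ and all $v$.

**Definition 3.1 (Critical ratio).** The *invariance ratio* of layer $\ell$ at $(G,v)$ is $\max_z\Pr[h_v^{(\ell)}=z]$. A GNN-R is *$\rho$-invariant* on $\mathcal C$ if this ratio is at least $\rho$ for all $1\le\ell\le L$, all $G\in\mathcal C$ and all $v$. The *critical ratio* of $f$ is

$$\rho^*(f;\mathcal C)=\sup\{\rho:\text{some $\rho$-invariant GNN-R computes $f$ on }\mathcal C\}.$$

The *universality threshold* $\rho^*(\mathcal C)$ is the infimum of $\rho^*(f;\mathcal C)$ over local $f$.

The ratio is unchanged by injective re-encodings of a layer. The squared distance used by ICON has no comparable threshold, since rescaling a hidden layer makes it arbitrarily small.

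**Theorem 3.2.**

*(a) Suppose a GNN-R is $\rho$-invariant on $\mathcal C$ with $\rho>\frac{\Delta+1}{\Delta+2}$. Then a GNN without IDs, with the same layers $\phi_2,\dots,\phi_L$, produces its most likely embedding at every node of every graph in $\mathcal C$, in every layer $\ell\ge1$.*

*(b) There is a local function $f$ that no GNN without IDs computes on $\mathcal G_\Delta$, such that $\rho^*(f;\mathcal G_\Delta)=\frac{\Delta+1}{\Delta+2}$.*

Part (a) is a union bound over the $\Delta+1$ inputs of an update and its output. For part (b), we build a network in which the corresponding $\Delta+2$ exceptional events partition the probability space.

## 4 Theoretical analysis of invariance and universality

We next ask at which ratio all local functions remain computable. Let $\mathrm{Tri}(G,v)$ and $\mathrm{Sq}(G,v)$ indicate whether $v$ lies on a cycle of length three and four, respectively. The first is the isInTriangle task.

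**Theorem 4.1.** *Every local function is computed on $\mathcal G_\Delta$ by a $\rho$-invariant GNN-R whenever $\rho<\frac2{\Delta+1}$.*

*Conversely, let $\rho>\frac2{\Delta+1}$. There is $\delta=\delta(\Delta,\rho)>0$ such that every GNN-R whose first layer has ratio at least $\rho$ on $K_{\Delta+1}$, with constant features, errs on $\mathrm{Tri}$ with probability at least $\delta$ at some node of a graph in $\mathcal R_\Delta$. In particular,*

$$\rho^*(\mathcal G_\Delta)=\rho^*(\mathrm{Tri};\mathcal G_\Delta)=\rho^*(\mathrm{Tri};\mathcal R_\Delta)=\frac{2}{\Delta+1}.$$

For the construction, the nodes that forget their IDs induce a forest, which message passing can reconstruct. For the converse, a higher ratio forces three mutually adjacent nodes to forget together with positive probability. Two such triangles cannot be told apart from a hexagon.

The converse concerns only the first layer, and $\delta$ does not depend on depth or width. On regular graphs with constant features, the first-layer ratio is the same at all nodes, so averaging it over nodes does not avoid the bound.

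Bechler-Speicher et al. ask whether two layers can exceed 1-WL. In our model they can, and the optimal ratio for triangles is then halved.

**Theorem 4.2.** *A two-layer $\rho$-invariant GNN-R computing $\mathrm{Tri}$ on $\mathcal G_\Delta$ exists if and only if $\rho\le\frac1{\Delta+1}$.*

The hard graphs for Theorem 4.1 contain nodes with almost identical neighborhoods. The next theorem shows that this is the source of the difficulty. Over nearly the whole range, each additional shared neighbor costs exactly $1/(\Delta+1)$.

**Theorem 4.3.** *Let $1\le\lambda\le\Delta$ be an integer. If $\lambda\ge\min\{12\ln\Delta,\ \Delta/2\}$, then*

$$\rho^*(\mathcal R_{\Delta,\lambda})=\rho^*(\mathrm{Tri};\mathcal R_{\Delta,\lambda})=\frac{\max\{\Delta-\lambda,\,2\}}{\Delta+1}.$$

*For smaller $\lambda$, both quantities are $1-\Theta(\log\Delta/\Delta)$ as $\Delta\to\infty$, uniformly in $\lambda$.*

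The construction rests on the fact that a node with $\lambda+1$ identified neighbors is itself identified. The logarithm has a different cause. Where the most likely embeddings first depart from 1-WL, the nodes with unlikely embeddings must dominate the graph. For 4-cycles, this second obstruction already gives the right order.

**Theorem 4.4.** *As $\Delta\to\infty$, we have $\rho^*(\mathrm{Sq};\mathcal R_\Delta)=1-\Theta(\log\Delta/\Delta)$.*

Thus, on the same class of graphs, the critical ratio tends to zero for triangles and to one for 4-cycles.

## 5 Making hidden layers invariant

In this section, we describe the method behind the constructions. Making the first layer forget some IDs is not enough, because ordinary message passing immediately spreads the remaining IDs. We therefore let different parts of the graph compute at different random times.

Suppose every node has a designated *blank* label $b_v$, which does not depend on the IDs and is flagged as blank. A *clock* $\tau_v$ is a uniform variable on $(0,1]$ derived from $I_v$.

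**Lemma 5.1 (Time sharing).** *Let $y$ be the output of some layer, and let $y'$ be computable from $y$ by $R\ge1$ further layers. Suppose that every node that is non-blank in $y$ or $y'$ is within distance $R$ of a node $u$ whose label $y_u$ contains $\tau_u$. Then, for every $\eta>0$, some sequence of layers turns $y$ into $y'$, and in each of these layers $v$ has embedding $b_v$ with probability at least $\Pr[y_v=y'_v=b_v]-\eta$.*

It remains to move from mostly blank embeddings to correct outputs without passing through a layer in which neither is likely. Up to ratio $1/2$, this is always possible.

**Theorem 5.2.** *Let $0<\rho\le1/2$. Suppose a GNN-R computes $f$ on $\mathcal C$, and its first layer has ratio at least $\rho$ throughout $\mathcal C$. Then $\rho^*(f;\mathcal C)\ge\rho$.*

Finally, the constructions do not rely on discontinuous functions.

**Theorem 5.3.** *Suppose the graphs in $\mathcal C$ use finitely many feature values, and a $\rho$-invariant GNN-R computes $f$ on $\mathcal C$. For every $\eta>0$, there is a $(\rho-\eta)$-invariant GNN-R of the same depth, with sum aggregation and ReLU networks as message and update functions, that outputs $f(G,v)$ with probability at least $1-\eta$ at each node.*

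All our impossibility proofs tolerate a sufficiently small output error, independently of the size of the network. Hence the same thresholds hold for ReLU networks whose error tends to zero.

## 6 Conclusions

Invariance of hidden layers affects expressivity well before it becomes exact. Universality ends at ratio $2/(\Delta+1)$, and all benefit from IDs ends at $(\Delta+1)/(\Delta+2)$. In between, the attainable invariance depends on the task and on the overlap between neighborhoods. These results support leaving hidden layers unconstrained on graphs with nearly identical neighborhoods. They also show that high invariance is compatible with universality on regular graphs of large degree and small overlap. Appendix B lists limitations and open questions.

## A Proofs

By splitting its binary digits, an ID supplies any finite number of independent uniform variables. One serves as the clock and one as the *name* of the node. Names are almost surely distinct. Blank labels may contain node features, and non-blank labels retain them. Tuples and multisets of bounded size are encoded as real vectors by sorting and padding.

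The depth-$0$ *view* of a node is its label. Its depth-$(j+1)$ view consists of its depth-$j$ view and the multiset of its neighbors' depth-$j$ views. Thus $j$ layers compute the depth-$j$ view. We use the standard fact that this view determines the radius-$j$ ball of the labeled universal cover [cf. Angluin, 1980]. In a labeled tree of diameter less than $j$, it therefore determines the rooted tree.

We first prove the two tools from Section 5 on which the constructions depend.

### A.1 Proof of Lemma 5.1

Divide the layers into $T$ slots of $3R+1$ layers each. Every node retains $y_v$ throughout. The *sources* of slot $j$ are the nodes $u$ that hold a clock with $\lceil T\tau_u\rceil=j$. A slot has three steps.

1. For $2R$ layers, the sources flood a signal. Each node reached learns its distance from the sources.
2. For $R$ layers, the nodes reached simulate the computation of $y'$ in scratch space, ignoring unreached neighbors. By induction, step $i$ of the simulation is correct within distance $2R-i$ of a source.
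3. Each node within distance $R$ of a source records $y'_v$, unless $y_v=y'_v=b_v$. All scratch space is erased.

After the last slot, one more layer replaces each label by the recorded value, if there is one. By hypothesis, every node without a record has $y_v=y'_v=b_v$. The result is therefore $y'$.

If $y_v=y'_v=b_v$, then $v$ remains blank during slot $j$ unless a source lies within distance $2R$. There are at most $(\Delta+1)^{2R}$ nodes that close, so this has probability at most $(\Delta+1)^{2R}/T$. Choose $T\ge(\Delta+1)^{2R}/\eta$.

The argument uses only the marginal distribution of each clock. The same clocks may therefore be reused in later applications. ∎

### A.2 Proof of Theorem 5.2

Run the given network on the names, and denote its embeddings by $h_v^{(\ell)}$. Let $z_v$ be a most likely value of $h_v^{(1)}$, and let $q_v\ge\rho$ be its probability. Both can be chosen as functions of $x_v$ and the multiset of neighboring features.

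In the new first layer, $v$ is *asleep* if $h_v^{(1)}=z_v$ and an independent coin of bias $\rho/q_v$ succeeds. This has probability exactly $\rho$. A sleeping node takes a blank label containing $z_v$. An awake node stores $h_v^{(1)}$ and its clock.

These labels determine $h^{(1)}$. Apply Lemma 5.1 so that each awake node obtains its trajectory $(h_v^{(1)},\dots,h_v^{(L)})$ and each sleeping node ends blank. These layers have ratio at least $\rho-\eta$.

In the next layer, each sleeping node copies the trajectories of its awake neighbors. Simultaneously, each awake node replaces its whole embedding by $(\mathrm{done},f(G,v))$.

The formerly sleeping nodes now simulate layers $2,\dots,L$. They exchange embeddings with one another and use the copied trajectories for their other neighbors. Throughout this phase, $v$ has the fixed embedding $(\mathrm{done},f(G,v))$ with probability $1-\rho\ge\rho$. A final layer outputs $f(G,v)$ everywhere. Let $\eta\to0$. ∎

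### A.3 Proof of Theorem 3.2

**Part (a).** Let $z_v^{(\ell)}$ be the most likely value of $h_v^{(\ell)}$, which is unique since $\rho>1/2$. The value $z_v^{(1)}$ depends only on $x_v$ and the multiset of neighboring features, so a layer without IDs computes it.

For $\ell\ge2$, consider the event $h_v^{(\ell)}=z_v^{(\ell)}$ and the events $h_u^{(\ell-1)}=z_u^{(\ell-1)}$ for $u\in N[v]$. There are at most $\Delta+2$ of them, and each fails with probability less than $1/(\Delta+2)$. Some assignment of IDs satisfies all of them. Hence

$$z_v^{(\ell)}=\phi_\ell\Big(z_v^{(\ell-1)},\{\!\{z_u^{(\ell-1)}:u\in N(v)\}\!\}\Big).$$

**Part (b).** Let $\varepsilon=1/(\Delta+2)$. Let $H$ be the cycle $c_0c_1\cdots c_8$ with $\Delta-2$ leaves attached to each of $c_1,c_3,c_7$. Give its $n=3\Delta+3$ nodes distinct features, and identify these features with the nodes of $H$.

Let $f(G,v)$ indicate whether the component of $v$ is isomorphic to $H$, including features. This function is local. It separates $H$ from its connected double cover, so no GNN without IDs computes it. By (a), $\rho^*(f;\mathcal G_\Delta)\le1-\varepsilon$. We now construct networks that approach this bound.

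*The first layer.* Call a node *proper* if its feature belongs to $H$ and its multiset of neighboring features is the same as in $H$. Each node rolls two independent dice with $\Delta+2$ faces. For $j\in\{1,3\}$, number the elements of $N_H[c_j]\setminus\{c_2\}$ from $1$ to $\Delta$. The following nodes are awake:

- a proper node whose feature is element $i$ of set $j$, if the node with feature $c_j$ in its closed neighborhood rolled $i$ on its first die;
- a proper node with feature $c_2$, if both its neighbors rolled more than $\Delta$ on their first dice.

Awake nodes keep their name, clock and second die. All other nodes are blank. Since $4\varepsilon^2\le\varepsilon$, each node of each graph is awake with probability at most $\varepsilon$.

In $H$, some node is always awake. Moreover, no node of $Z=N_H[c_7]\cup\{c_5\}$ is awake, and $|Z|=\Delta+2$.

*One awake node certifies $H$.* An awake node $a$ can check from a bounded-depth view that all nodes within distance $2n$ are proper, and that those with its feature carry its name. This test succeeds in $H$.

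Conversely, suppose it succeeds, and let $u,u'$ be nodes within distance $n$ of $a$ with equal features. Take a path in $H$ from this feature to the feature of $a$. By properness, it lifts uniquely from each of $u,u'$, and both lifts end at $a$. Uniqueness of the reverse lift gives $u=u'$. Thus the radius-$n$ ball has at most $n$ nodes, so it is the whole component. The feature map is then an injective covering of $H$, and hence an isomorphism.

*Placing a token.* Define $y'$ as follows. In a copy of $H$, the second die of the awake node with the smallest feature selects a uniformly random node of $Z$. This node holds a token. All other nodes, and all nodes of other components, are blank.

By the test above, $y'$ is computable in boundedly many layers. Every node is blank both in the first layer and in $y'$ with probability at least $1-\varepsilon$. Lemma 5.1 therefore produces $y'$ at ratio $1-\varepsilon-\eta$.

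*Reading the token.* In the next layer, $c_7$ takes the label "yes" if its closed neighborhood contains the token. A token at $c_5$ moves to $c_6$, and any other token is erased. In $H$, the node $c_7$ now says "yes" with probability $1-\varepsilon$, the node $c_6$ is blank with probability $1-\varepsilon$, and all others are blank.

In one more layer, $c_7$ reads the remaining token, if any, and the token is erased. The embeddings are now deterministic, and "yes" appears exactly in the copies of $H$. Flooding it for $n$ layers computes $f$. Let $\eta\to0$. ∎

### A.4 Proof of Theorem 4.1

We state the first-layer rule and the obstruction with a parameter, since Theorem 4.3 uses both.

**The rule with parameter $s\le\Delta$.** Fix a large integer $M$. Each node draws a uniform $U_v$ and has *level* $\lceil MU_v\rceil$. It is asleep if fewer than $s$ of its neighbors have level at most its own. Sleeping nodes are blank. Awake nodes keep their name, their clock and $U_v$.

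The number of neighbors $u$ with $U_u<U_v$ is uniform on $\{0,\dots,\deg v\}$. Some neighbor has the same level as $v$ with probability at most $\Delta/M$. Therefore

$$\Pr[v\text{ is asleep}]\ge\frac{s}{\Delta+1}-\frac{\Delta}{M}.\tag{1}$$

**Universality.** Take $s=2$, and let $f$ have radius $r$. The sleeping nodes induce a forest, because a node of maximum level on a cycle is awake. Along a sleeping path, once the level fails to decrease, it strictly increases at every later step. Sleeping paths therefore have at most $2M$ nodes.

Decorate each sleeping node with its feature and the set of names of its awake neighbors. The *type* of a sleeping tree is its decorated isomorphism class. By computing views within the forest, each sleeping node learns the type of its tree, rooted at itself, in boundedly many layers.

Now let $a$ be awake, and let $t$ be a type whose decorations mention $a$. Every tree of type $t$ is adjacent to $a$. The number of these trees is

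$$\frac{\#\{\text{neighbors of $a$ that lie in trees of type }t\}}{\#\{\text{nodes of $t$ whose decoration mentions }a\}},$$

which $a$ can compute. It also knows the names of its awake neighbors.

A node $v$ collects this information from the set $W$ of awake nodes within distance $r$. This determines, up to an isomorphism fixing $W$, the subgraph induced by $W$ and all sleeping trees adjacent to $W$. If $v$ is asleep, it uses its rooted type to place itself in this subgraph, and all placements are isomorphic. If its tree is not adjacent to $W$, it adds that tree.

The resulting induced subgraph contains the radius-$r$ ball of $v$. Indeed, a path of length at most $r$ from $v$ to a sleeping node either stays in the tree of $v$, or has a last awake node, which lies in $W$.

Hence $f$ is computable from this first layer. Since $2/(\Delta+1)\le1/2$, Theorem 5.2 and (1) give $\rho^*(f;\mathcal G_\Delta)\ge2/(\Delta+1)$ on letting $M\to\infty$.

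**Forgetting together.** In the rest of this proof, features are constant. Let $2\le k\le\Delta+1$. Suppose the first layer takes a value $z$ with probability at least $\rho>(k-1)/(\Delta+1)$ at nodes of degree $\Delta$.

Let $X$ count the nodes of $K_{\Delta+1}$ with first embedding $z$. Let $E\subseteq[0,1]^{\Delta+1}$ be the set of ID assignments for which nodes $1,\dots,k$ all have this embedding. By symmetry and the inequality $\binom Xk\ge X-k+1$,

$$\Pr[E]=\frac{\mathbb E\binom Xk}{\binom{\Delta+1}{k}}\ge\gamma:=\frac{(\Delta+1)\rho-k+1}{\binom{\Delta+1}{k}}>0.$$

Consider nodes with independent IDs, of which $n_i\ge1$ have *color* $i$, for $1\le i\le\Delta+1$. Colors are only a device of the proof. A *transversal* consists of one node of each color. Then

$$\Pr[\text{the IDs of every transversal lie in }E]\ge\gamma^{\,n_1\cdots n_{\Delta+1}}.\tag{2}$$

To see this, replace the coordinates by independent copies one at a time. Given all other variables, requiring an event for $n_i$ copies of coordinate $i$ raises its conditional probability to the power $n_i$. Jensen's inequality then gives (2).

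**A base graph.** For $k\ge3$, assign to each edge $ij$ of $K_k$ a vector $\alpha_{ij}$ over $\mathbb F_2$. The edges $12,13,23$ receive zero, and the others receive distinct basis vectors. Let $B_k$ have nodes $(i,g)$, where $1\le i\le k$ and $g$ is in the span of these vectors. Join $(i,g)$ to $(j,g+\alpha_{ij})$ for $j\ne i$, and give $(i,g)$ color $i$.

Each node has exactly one neighbor of every other color. A cycle of length three or four therefore has distinct colors, and projects to a cycle of $K_k$ whose vectors sum to zero. The only such cycle is $123$. Thus $B_k$ has no 4-cycle, and each node of color $3$ lies on exactly one triangle.

**Lemma A.1.** *Let $3\le k\le\Delta+1$ and $\lambda=\Delta+1-k$. Suppose the first layer has ratio at least $\rho>(k-1)/(\Delta+1)$ at nodes of degree $\Delta$. Then the network errs on $\mathrm{Tri}$ at some node of a graph in $\mathcal R_{\Delta,\max\{\lambda,2\}}$, with probability at least $\delta(\Delta,k,\rho)>0$.*

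*Proof.* A *block* has two *twins* $(b,0),(b,1)$ for each node $b$ of $B_k$, both with the color of $b$. For each $b$ it also has $\lambda$ *helpers*, with colors $k+1,\dots,\Delta+1$, each adjacent to both twins. For each edge $bb'$ of $B_k$, a *straight* block joins $(b,i)$ to $(b',i)$, and a *crossed* block joins $(b,i)$ to $(b',1-i)$.

Form $G$ from $2^{\Delta-2}$ straight blocks indexed by the hypercube of dimension $\Delta-2$. Join the copies of each helper along the hypercube edges. Form $G'$ by making one block crossed.

Both graphs are $\Delta$-regular. Twins share exactly their $\lambda$ helpers. Two helpers share at most two neighbors. Every other pair shares at most one, by the construction and because $B_k$ has no 4-cycle. Both graphs therefore belong to the stated class.

Let $v$ be a node of color $3$ in the changed block. It lies on a triangle in $G$. It lies on none in $G'$, since the twins of a crossed block induce a bipartite graph, and $v$ shares no neighbor with any of its helpers.

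Give $G$ and $G'$ the same IDs, and apply (2) to the changed block. In both graphs, the closed neighborhood of each twin in this block is a transversal. On the event in (2), all these twins have first embedding $z$ in both graphs. Every other node has the same neighborhood in both graphs. The first layers therefore agree.

By induction, in every later layer the two graphs have the same embeddings, and twins in the changed block have equal embeddings. Indeed, twins have the same helpers, and crossing an edge only replaces a neighbor by its twin.

So on this event the two outputs at $v$ agree, and one of them is wrong. Take $\delta$ to be half the bound in (2). ∎

The case $k=3$ proves the converse in Theorem 4.1. ∎

### A.5 Proof of Theorem 4.2

**Construction.** A node is blank if its ID is smaller than those of all its neighbors. This has probability $1/(\deg v+1)\ge1/(\Delta+1)$. Every other node stores its own ID and the set of its neighbors' IDs.

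No two blank nodes are adjacent. In the second layer, each node $v$ therefore knows the IDs of its neighbors: it either stored them or reads them now. It accepts if the set stored by some neighbor contains one of these IDs. Acceptance exhibits a triangle. Conversely, in a triangle $vab$, at least one of $a,b$ is non-blank, so $v$ accepts.

**Impossibility.** Let $\rho>1/(\Delta+1)$. Let $G$ consist of two copies of $B_{\Delta+1}$. Take a triangle $abv$ with colors $1,2,3$, and its copy $a'b'v'$. Obtain $G'$ by replacing $ab,a'b'$ with $ab',a'b$. Then $v$ lies on a triangle only in $G$.

Apply (2) with $k=2$ to all nodes. With positive probability, $a,b,a',b'$ have first embedding $z$ in both graphs. All other nodes have unchanged neighborhoods, so the first layers agree. The neighborhood of $v$ is unchanged, so its second embeddings agree as well, and one is wrong. ∎

### A.6 Proof of Theorem 4.3

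Assume first that $\lambda\ge\min\{12\ln\Delta,\Delta/2\}$. Then $\lambda\ge2$, and Lemma A.1 with $k=\max\{\Delta+1-\lambda,3\}$ gives the upper bound. For $\lambda\ge\Delta-2$, Theorem 4.1 gives the matching construction.

For the remaining cases, put $p=(\lambda+1)/(\Delta+1)$. We must approach the ratio $1-p$ for every local $f$.

**Recovering names.** Let $y$ be the first layer given by the rule with $s=\Delta-\lambda$. By (1), each node is asleep with probability at least $1-p-\Delta/M$. A sleeping node has at least $\lambda+1$ neighbors of strictly higher level. In particular, every node is within distance $M$ of an awake node.

We claim that a node of level at least $M-j$ shares its depth-$j$ view with no other node. This holds for awake nodes, and hence for $j=0$. For a sleeping node $v$, induction gives $\lambda+1$ neighbors with unique depth-$(j-1)$ views. Any node with the same depth-$j$ view as $v$ is adjacent to all of them, so it equals $v$.

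Thus depth-$M$ views serve as distinct names. Boundedly many layers recover the $y$-labeled ball of any fixed radius, and hence $f$. If $\lambda\ge\Delta/2$, then $1-p\le1/2$, and Theorem 5.2 completes the proof.

**A small locating set.** Now let $12\ln\Delta\le\lambda<\Delta/2$. Call $u$ *high* if $U_u>1-p/2$. The *core* consists of the high awake nodes. Call $v$ *located* if it has a core neighbor and no other node is adjacent to all its core neighbors.

If $v$ is not located, at least one of the following events occurs.

1. Some neighbor of $v$ is high and asleep. Such a neighbor has at least $\lambda+1$ high neighbors, while the expected number is at most $(\lambda+1)/2$. By Chernoff's bound, this event has probability at most $\Delta e^{-(\lambda+1)/6}$.
2. For some $u\ne v$ that shares a neighbor with $v$, the set $N(v)\setminus N(u)$ contains no high node. There are at most $\Delta^2$ choices of $u$, and each such set has at least $\Delta-\lambda\ge(\Delta+1)/2$ nodes. This event has probability at most $\Delta^2e^{-(\lambda+1)/4}$.

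The second event includes the case in which $v$ has no high neighbor. Since $\lambda\ge12\ln\Delta$, the two probabilities sum to at most $2/\Delta\le p/2$. Consequently,

$$\Pr[v\text{ is located and not in the core}]\ge1-p.\tag{3}$$

**First application of time sharing.** Define $y'$ as follows. Core nodes and unlocated awake nodes keep their labels. Each core node also stores its radius-two ball, annotated with $y$ and with the values of $f$. All other nodes are blank.

Every sleeping node is blank in both $y$ and $y'$, and every awake node holds a clock. Lemma 5.1 produces $y'$ at ratio $1-p-\Delta/M-\eta$.

One layer recovers $y$ from $y'$. A blank node $v$ reads the names of its core neighbors. It then searches the ball stored by one of them for nodes adjacent to all of them. If there is exactly one, it is $v$, and the annotation gives $y_v$ and $f(G,v)$. If there are several, or if there is no core neighbor, then $v$ is unlocated, so $y_v$ was blank.

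**Second application of time sharing.** Obtain $y''$ from $y'$ by letting every unlocated node also store $f(G,v)$. By the previous paragraph, $y''$ is computable from $y'$ in boundedly many layers.

Each awake node either kept its clock in $y'$ or is adjacent to the core. Hence every node is within distance $M+1$ of a clock. By (3), Lemma 5.1 produces $y''$ at ratio $1-p-\eta$.

In the final layer, core nodes and unlocated nodes output their stored values, and the others look up their values as above. Letting $M\to\infty$ and $\eta\to0$ proves the exact formula.

**Small $\lambda$.** For $\lambda<12\ln\Delta$, we have $\mathcal R_{\Delta,\lambda}\subseteq\mathcal R_{\Delta,\lceil12\ln\Delta\rceil}$. The exact formula gives a threshold of at least $1-O(\log\Delta/\Delta)$. The next lemma gives the matching bound.

**Lemma A.2.** *For large $\Delta$, both $\rho^*(\mathrm{Tri};\mathcal R_{\Delta,1})$ and $\rho^*(\mathrm{Sq};\mathcal R_\Delta)$ are at most $1-\frac{\ln d}{12d}$, where $d=\Delta-2$.*

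*Proof.* We use two facts about random $d$-regular graphs on $n$ nodes, for fixed large $d$ and even $n\to\infty$. With probability tending to one, every dominating set has at least $n\ln d/(2d)$ nodes [Alon and Wormald, 2008, Section 2]. For every fixed $g$, the probability that the girth exceeds $g$ has a positive limit [Bollobás, 1980].

Fix an $L$-layer $\rho$-invariant network computing one of the two functions. By these facts, there is a $d$-regular graph $F$ with girth above $2L+4$ that satisfies the domination bound.

For $t\in\{3,4,5\}$, take a bipartite graph $J$ of girth above $2L+4$, with left degrees $|V(F)|$ and right degrees $t$. A finite cover of $K_{t,|V(F)|}$ of large girth suffices. The nodes of $G_t$ are the edges of $J$, with constant features. Place a copy of $F$ on the edges at each left vertex, and a $t$-cycle on the edges at each right vertex.

The graph $G_t$ is $\Delta$-regular. A cycle that uses several of these pieces yields a closed trail in $J$ of no greater length. Thus the only cycles of length at most $2L+4$ are the inserted $t$-cycles. In particular, $G_3,G_5\in\mathcal R_{\Delta,1}$. Also, all radius-$L$ balls of $G_t$ are isomorphic: each is the ball of the infinite graph in which every node meets one $t$-cycle and $d$ bridges.

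Choose a most likely embedding $z_t^{(\ell)}$ of layer $\ell$, common to all nodes of $G_t$, with $z_t^{(1)}$ independent of $t$. Take $t=3$ for $\mathrm{Tri}$ and $t=4$ for $\mathrm{Sq}$. Then $z_t^{(1)}=z_5^{(1)}$, but $z_t^{(L)}\ne z_5^{(L)}$. So in one of $G_t,G_5$, some $\ell\ge2$ satisfies

$$z^{(\ell)}\ne\phi_\ell\big(z^{(\ell-1)},\{\!\{z^{(\ell-1)},\dots,z^{(\ell-1)}\}\!\}\big).$$

In that graph, let $D$ be the set of nodes $v$ with $h_v^{(\ell-1)}\ne z^{(\ell-1)}$ or $h_v^{(\ell)}\ne z^{(\ell)}$. By the displayed relation, $D$ meets every closed neighborhood. Its expected density is at most $2(1-\rho)$.

Add to $D$ the two neighbors of each of its nodes along the inserted cycles. This at most triples its size, and the result contains a dominating set of each copy of $F$. Hence $6(1-\rho)\ge\ln d/(2d)$. ∎

This completes the proof of Theorem 4.3. ∎

### A.7 Proof of Theorem 4.4

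Lemma A.2 gives the upper bound. For the construction, let $\Delta$ be large and mark each node independently with probability $q=3\ln\Delta/\Delta$. A node is asleep if it is unmarked and has at least two marked neighbors. Sleeping nodes are blank, and awake nodes keep their name and clock. A node is awake with probability at most

$$q+(1-q)^\Delta+\Delta q(1-q)^{\Delta-1}=O(\log\Delta/\Delta).$$

The *signature* of an awake node is its name. The signature of a sleeping node is the set of names of its awake neighbors.

Suppose another node has the same signature as $v$. Then both are asleep and they share two neighbors, so $\mathrm{Sq}(G,v)=1$. Any awake neighbor of $v$ sees the repeated signature and can report it.

Otherwise, $v$ can count the closed walks of length four at $v$, by counting the walks from $v$ that end at its signature. Exactly $2\Delta^2-\Delta$ of these closed walks do not traverse a 4-cycle. The count therefore determines $\mathrm{Sq}(G,v)$.

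Thus $\mathrm{Sq}$ is computable from the first layer, and nodes with equal signatures have equal answers. By Lemma 5.1, at an arbitrarily small loss in ratio, each awake node can add to its label a table of signatures and answers for its closed neighborhood. In the last layer, each node forms its signature and looks up its answer. ∎

### A.8 Proof of Theorem 5.3

There are finitely many types of rooted radius-$L$ balls, each with at most $b=(\Delta+1)^L$ nodes. For each type occurring in $\mathcal C$ and each layer, consider the event that the root has a fixed most likely embedding. In the last layer, this embedding is $f(G,v)$.

Draw independent uniform points $a_1,\dots,a_K$, and replace each ID $I$ by $a_{\lceil KI\rceil}$. Given these points, the new probability of each event is an average over tuples of at most $b$ indices. At most a fraction $b^2/K$ of tuples repeat an index, and at most a fraction $b^2/K$ of pairs of tuples share one. This average therefore has bias at most $b^2/K$ and variance at most $b^2/K$. For large $K$, Chebyshev's inequality yields a choice of points that changes each of the finitely many probabilities by at most $\eta/2$. Fix that choice.

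Each layer now has finitely many possible embeddings. Encode the input and hidden embeddings as one-hot vectors. Their sum determines the multiset of neighboring embeddings. Each update is then a map on a finite set, which a ReLU network implements exactly.

Finally, a ReLU network computes the one-hot encoding of $(x_v,\lceil KI_v\rceil)$ exactly, except on a set of IDs of measure at most $\eta/(2b)$. Include it in the message and update functions of the first layer. A union bound over the ball adds at most $\eta/2$ to each loss. ∎

## B Future work

Our results concern representability, and the ratio counts exact equality of embeddings. We do not show that training finds these networks. The depth of the time-sharing constructions also grows as the ratio approaches its critical value. It would be useful to know the best ratio at each fixed depth, and whether $2/(\Delta+1)$ is attained at some finite depth.

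Two further questions remain. The $\log\Delta/\Delta$ terms in Theorems 4.3 and 4.4 are determined only up to constant factors. The example in Theorem 3.2(b) uses node features, and we do not know whether the same collapse threshold is sharp for exact computation on regular graphs without features.
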